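# The exact price of aggregating arbitrary covariance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study oracle inequalities for the covariance of a Gaussian process observed at $n$ fixed points in $N$ independent replications. The $M$ candidate estimators are arbitrary measurable functions of the whole sample. We prove that one estimator always matches the risk of the best candidate, with leading constant one, and we determine the smallest possible remainder. Under Stein's loss it has order $(n/N)\min(\log M,n)$ for large $n\le N/2$. When $n,M\to\infty$ and $n=o(N)$, it is equivalent to $\frac{n^2}{2N}\mathbb P(|\zeta|\le \log M/n)$, where $\zeta$ is standard normal. Analogous formulas are proved for the Frobenius loss and for Gaussian regression. Under moment assumptions alone no such inequality is possible, even for two candidates.

**Keywords:** Covariance estimation, Aggregation, Model selection, Oracle inequality, Adaptation.

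**MSC:** 62H12, 62G05, 62C20.

## 1 Introduction

Kriging, principal component analysis and most other methods for random curves and fields start from an estimated covariance. Many estimators are available, based on basis expansions, thresholding, tapering, factor models or eigenvalue shrinkage. Which one is best depends on the unknown covariance. In this paper we ask how close a single estimator can come to the best member of an arbitrary list.

Let $X_1,\dots,X_N$ be independent copies of a centred process. We observe the vectors $\mathbf x_i=(X_i(t_1),\dots,X_i(t_n))^T$, with covariance $\Sigma$, and write $S=N^{-1}\sum_i\mathbf x_i\mathbf x_i^T$. Bigot, Biscay, Loubes and Muñiz [7] expand the process on finite families of functions. This gives the estimators $\widehat\Sigma_m=\Pi_mS\Pi_m$, where the $\Pi_m$ are fixed orthogonal projections. Under moment conditions, they show that penalized least squares satisfies

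$$\mathbb E\|\widetilde\Sigma-\Sigma\|^2\le K\inf_m\mathbb E\|\widehat\Sigma_m-\Sigma\|^2+\frac{\Delta}{N}$$

in Frobenius norm, with $K>1$. Data-driven penalties were given in [8, 20]. These arguments depend on the candidates being linear in $S$. They do not cover, for instance, an expansion on the empirical Karhunen–Loève basis.

Here we impose no condition on the candidates, and we require $K=1$. We call the smallest remainder that works for every list of $M$ candidates the *price of aggregation*. Our main result is that, for Gaussian data and $n=o(N)$, this price is asymptotically the fraction

$$\mathbb P\Big(|\zeta|\le\frac{\log M}{n}\Big),\qquad \zeta\sim\mathcal N(0,1),$$

of the maximal risk of $S$. This holds for Stein's loss, and for the Frobenius loss if also $n^2=o(N\log M)$. For the mean of a $d$-dimensional Gaussian vector with identity covariance, the price is equivalent to $\sqrt{d/\pi}\,\log M$ when $1\ll\log M\ll\sqrt d$. The classical rate for fixed or affine candidates is $\log M$.

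Classical aggregation theory treats the candidates as fixed [24]. It applies to estimators through sample splitting or cross-validation, as is done for covariances in [9, 18]. The oracle then uses fewer observations, and passing to the full sample requires a further argument. Without splitting, sharp inequalities are known for projection and affine estimators [21, 11, 4], and there are oracle inequalities for Lipschitz estimators [5]. Baraud, Giraud and Huet [3] allow arbitrary estimators. However, their bound has a leading constant larger than one, and it charges for the approximation of each candidate by linear spaces. To our knowledge, the optimal remainder for arbitrary estimators was unknown even for a Gaussian mean.

The proofs borrow several ideas. Mixing Bayes rules to combine estimators goes back to George [13]. Our basic identity is a form of the relation between information and mean square error [14], and for covariances it rests on the Stein–Haff identity [15]. The scale $\sqrt d$ also governs sample amplification [2]. The lower bound uses Poisson codebooks [1], the jump in the estimation error of a random code [22], and channel dispersion [17, 23]. The non-Gaussian counterexample uses additive secret sharing [6].

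Section 2 sets up the problem and Section 3 states the results on covariance estimation. Section 4 treats regression and states the two bounds on which the main theorem rests. The proofs are in the Appendix.

## 2 Aggregation for covariance estimation

### 2.1 Notation and preliminary facts

We write $\|A\|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle$ for the corresponding inner product, and $\rho(A)$ for the spectral norm. The letters $c,C$ denote positive absolute constants, and $n_0,N_0$ are sufficiently large absolute integers. Let $\phi$ be the standard normal density and put

$$\Psi(a)=\mathbb P(|\zeta|\le a).$$

Let $\Gamma_k=G^TG/k$, where $G$ is a $k\times n$ matrix of independent standard normal variables. For $k\ge\max(2n,N_0)$ we use the following standard bounds (see [12, Theorem II.13] and [16, Appendix A]):

$$\mathbb P\Big(\rho(\Gamma_k^{1/2}-I)>\sqrt{n/k}+u\Big)\le2e^{-ku^2/2},\qquad \mathbb E\rho(\Gamma_k)^{20}+\mathbb E\rho(\Gamma_k^{-1})^{20}\le C. \tag{2.1}$$

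### 2.2 Model

Except in Theorem 3.6, the $\mathbf x_i$ are $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $\Omega=\Sigma^{-1}$. The Frobenius loss and Stein's loss are

$$\ell_F(\widehat\Sigma,\Sigma)=\|\widehat\Sigma-\Sigma\|^2,\qquad \ell_S(\widehat\Sigma,\Sigma)=\operatorname{tr}(\widehat\Sigma\Omega)-\log\det(\widehat\Sigma\Omega)-n.$$

The second is $+\infty$ unless $\widehat\Sigma$ is positive definite. The corresponding risks are $R_F$ and $R_S$.

Candidates are indexed by a countable set $\mathcal M$, with weights $L_m\ge0$ such that $\sum_me^{-L_m}\le1$. For $M\ge2$ candidates we take $L_m=\log M$. The price of aggregation under Stein's loss is

$$\mathcal P_S(n,N,M)=\sup_{\widehat\Sigma_1,\dots,\widehat\Sigma_M}\ \inf_{\widetilde\Sigma}\ \sup_{\Sigma}\Big\{R_S(\widetilde\Sigma,\Sigma)-\min_mR_S(\widehat\Sigma_m,\Sigma)\Big\}. \tag{2.2}$$

All estimators here are measurable functions of the same $N$ observations. Parameters at which the minimum is infinite are ignored. We define $\mathcal P_F$ in the same way, fixing the scale by the restriction $\rho(\Sigma)\le1$.

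## 3 Oracle inequalities for arbitrary estimators

### 3.1 Bayes estimation with a label

Write $\theta$ for the parameter, which is $\Sigma$ here and a mean vector in Section 4.1. A *labelled prior* is a finitely supported law for $\theta$, together with a label $b=b(\theta)\in\mathcal M$. Its *gain* $\mathcal G$ is the amount by which the Bayes risk decreases when $b$ is revealed.

**Proposition 3.1.** *Suppose that $\operatorname{pen}\ge0$ and that $\mathcal G\le\mathbb E\operatorname{pen}(b,\theta)$ for every labelled prior. Then for every family $(\widehat\theta_m)$ there is an estimator $\widetilde\theta$ such that, for all $\theta$,*

$$R(\widetilde\theta,\theta)\le\inf_m\big\{R(\widehat\theta_m,\theta)+\operatorname{pen}(m,\theta)\big\}.$$

*In covariance estimation, $\widetilde\theta$ can be taken positive semidefinite.*

For a random vector or matrix $A$, put

$$\delta(A)=\mathbb E[A\mid\text{data},b]-\mathbb E[A\mid\text{data}].$$

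For quadratic loss, $\mathcal G=\mathbb E\|\delta(\theta)\|^2$. For Stein's loss the Bayes rule is the inverse of the posterior mean of $\Omega$, which gives

$$\mathcal G=\mathbb E\,\ell_S\big(\mathbb E[\Omega\mid\text{data},b],\ \mathbb E[\Omega\mid\text{data}]\big). \tag{3.1}$$

This expression is unchanged if $\Omega$ is replaced by $B\Omega B$, for any positive definite statistic $B$. The next lemma compares it with a quadratic quantity.

**Lemma 3.2.** *Let $k\ge\max(2n,N_0)$ and $\lambda_\pm=(1\pm\sqrt{n/k}\pm2k^{-1/4})^2$. Let $Q_1,Q_2$ be conditional expectations of a symmetric matrix whose eigenvalues are distributed as those of $\Gamma_k$. Then*

$$\frac{\mathbb E\|Q_1-Q_2\|^2}{2\lambda_+^2}-\frac C{k^2}\le\mathbb E\,\ell_S(Q_1,Q_2)\le\frac{\mathbb E\|Q_1-Q_2\|^2}{2\lambda_-^2}+\frac C{k^2}.$$

### 3.2 Main results

We begin with the non-asymptotic inequalities.

**Theorem 3.3.** *Let $(\widehat\Sigma_m)_{m\in\mathcal M}$ be any family of estimators. In each case below there is a positive semidefinite estimator $\widetilde\Sigma$ that satisfies the bound for every $\Sigma$.*

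*(i) For all $n$ and $N$,*

$$R_F(\widetilde\Sigma,\Sigma)\le\inf_m\Big\{R_F(\widehat\Sigma_m,\Sigma)+C(1+L_m)\frac{\|\Sigma\|^2}N\Big\}+C\frac{n(\operatorname{tr}\Sigma)^2}{N^2}.$$

*(ii) If $N\ge\max(2n,N_0)$,*

$$R_S(\widetilde\Sigma,\Sigma)\le\inf_m\Big\{R_S(\widehat\Sigma_m,\Sigma)+C(1+L_m)\frac nN\Big\}.$$

*(iii) Let $N\ge2\max(2n,N_0)$ and $0<\epsilon\le1$. Let $\widehat\Omega_0$ be any symmetric estimator of $\Omega$ based on the first $\lfloor N/2\rfloor$ observations, and put $r_0(\Sigma)=(\mathbb E\|\Sigma^{1/2}\widehat\Omega_0\Sigma^{1/2}-I\|^4)^{1/2}$. Then*

$$R_S(\widetilde\Sigma,\Sigma)\le\inf_m\Big\{R_S(\widehat\Sigma_m,\Sigma)+C\frac{(1+L_m)^2}{\epsilon N}\Big\}+\epsilon\,r_0(\Sigma).$$

Part (iii) is meant for structured problems whose risk is smaller than $n/N$. The pilot $\widehat\Omega_0$ only needs the right order of accuracy, since its error is multiplied by $\epsilon$.

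The main theorem determines the optimal remainder.

**Theorem 3.4.** *(i) For $n_0\le n\le N/2$ and all $M\ge2$,*

$$c\,\frac nN\min(\log M,n)\le\mathcal P_S(n,N,M)\le C\,\frac nN\min(\log M,n).$$

*(ii) If $n\to\infty$, $M\to\infty$ and $n=o(N)$, then*

$$\mathcal P_S(n,N,M)\sim\frac{n^2}{2N}\,\Psi\Big(\frac{\log M}n\Big).$$

*(iii) If in addition $n^2=o(N\log M)$, then*

$$\mathcal P_F(n,N,M)\sim\frac{n^2}{N}\,\Psi\Big(\frac{\log M}n\Big).$$

In (ii) and (iii), the factor in front of $\Psi$ is asymptotically the maximal risk of $S$. The price is therefore negligible on that scale if and only if $\log M=o(n)$.

Applying Theorem 3.3(ii) to nearly minimax estimators gives a general statement about adaptation.

**Corollary 3.5.** *Let $N\ge\max(2n,N_0)$. Let $(\mathcal C_m)$ be arbitrary classes of positive definite matrices, with minimax risks $r_m$ under Stein's loss. There is one estimator such that, for every $m$,*

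$$\sup_{\Sigma\in\mathcal C_m}R_S(\widetilde\Sigma,\Sigma)\le r_m+C(1+L_m)\frac nN.$$

Thus the exact minimax constants are attained simultaneously on all classes with $r_m\gg(1+L_m)n/N$. Nothing is assumed about the geometry of the classes, or about the dependence of $r_m$ on $N$.

The inequality of [7] needs only moment conditions. This feature cannot be kept for arbitrary candidates.

**Theorem 3.6.** *Let $\mathcal C$ be a finite set of positive definite matrices, and let $r$ be its minimax Frobenius risk from $N$ Gaussian observations. For every $p\ge2$ and $\epsilon>0$, there are two estimators and a finite family of centred laws with the following properties.*

1. *Each law is that of a vector $\mathbf x$ with $\mathbb E\|\mathbf x-\mathbf x^0\|^p\le\epsilon$, for some $\mathbf x^0\sim\mathcal N(0,\Sigma)$ and $\Sigma\in\mathcal C$.*
2. *Under each law, one of the two estimators has Frobenius risk at most $\epsilon$.*
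3. *Every estimator has Frobenius risk at least $r/2-\epsilon$ under one of the laws.*

**Remark 3.7.** The upper bounds are existence results. The estimator comes from a minimax argument, it need not be one of the candidates, and we give no efficient algorithm for it. Special families, such as linear estimators, can have smaller remainders. We do not know whether the last term in Theorem 3.3(i), or the extra condition in Theorem 3.4(iii), is necessary.

## 4 Aggregation for multidimensional regression

### 4.1 Oracle inequality for a Gaussian mean

We now observe $\mathbf y=\mathbf f+\varepsilon$ in $\mathbb R^d$, where $\varepsilon\sim\mathcal N(0,\Phi)$ and $\Phi$ is known and positive definite. The risk is $R(\widehat{\mathbf f},\mathbf f)=\mathbb E\|\widehat{\mathbf f}-\mathbf f\|^2$.

**Proposition 4.1.** *(i) For any family $(\widehat{\mathbf f}_m)$ there is an estimator such that, for all $\mathbf f$,*

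$$R(\widetilde{\mathbf f},\mathbf f)\le\inf_m\big\{R(\widehat{\mathbf f}_m,\mathbf f)+(L_m+2)\|\Phi\|\big\}.$$

*(ii) Let $r_0(\mathbf f)$ be the risk of any estimator $\widehat{\mathbf f}_0$ under noise covariance $2\Phi$, and let $\epsilon>0$. The remainder in (i) can be replaced by the dimension-free quantity $(L_m^2+2)\rho(\Phi)/\epsilon+\epsilon\,r_0(\mathbf f)$.*

*(iii) If $\Phi=I_d$ and $d,M\to\infty$, the price defined as in (2.2) is equivalent to $d\,\Psi(\log M/\sqrt{2d})$.*

### 4.2 Bounds on the value of a label

The two experiments can be treated together. In regression, put

$$Z=\varepsilon,\qquad\Xi=\|Z\|^2-\operatorname{tr}\Phi.$$

In covariance estimation, with $N\ge\max(2n,N_0)$, put $d=n(n+1)/2$ and

$$P=S^{1/2}\Omega S^{1/2},\qquad Z=\sqrt{N/2}\,(P-I),\qquad\Xi=\|Z\|^2-\frac{n+1}2\operatorname{tr}P.$$

The eigenvalues of $P$ are distributed as those of $\Gamma_N$. In both experiments the law of $\Xi$ does not depend on $\theta$. Given a labelled prior, let $q_m=\mathbb P(b=m\mid\text{data})$ and

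$$\Lambda=\log(1/q_b),\qquad\mathcal J=\mathbb E\|\delta(Z)\|^2.$$

**Proposition 4.2.** *(i) For every labelled prior,*

$$\mathcal J=\mathbb E[\Xi\Lambda]\le\mathbb E[L_b]\,\mathbb E[\Xi_+]+(2\,\mathbb E\Xi^2)^{1/2}.$$

*(ii) Let $d,M\to\infty$, with $\Phi=I_d$ in regression and $n=o(N)$ in covariance estimation. Uniformly over priors with $M$ labels,*

$$\mathcal J\le(1+o(1))\,d\,\Psi\big(\log M/\sqrt{2d}\big).$$

For the converse we hide the parameter among decoys. Consider a Bayesian model with data $Y$, whose posterior has a density $w=w(\cdot\mid Y)$ with respect to a nonatomic $\sigma$-finite measure $\mu$. Let $h=h(\theta,Y)$ take values in a Euclidean space. Let $h'=h(\theta',Y)$, where $\theta'$ is a second, conditionally independent draw from the posterior.

Let $\mathcal Z_t$ be the unordered set formed by $\theta$ and the points of an independent Poisson process of intensity $e^t\mu$. Put

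$$V(t)=\mathbb E\big\|h-\mathbb E[h\mid Y,\mathcal Z_t]\big\|^2,\qquad\jmath=\log w(\theta).$$

The function $V$ is nondecreasing, since further decoys can be simulated.

**Proposition 4.3.** *Consider a sequence of such models and of numbers $v>0$. Suppose that $\|h\|^2/v\to1$ in $L^1$ and $\langle h,h'\rangle/v\to0$ in probability. Then for any sequence $\kappa\to\infty$, uniformly in $t$,*

$$\mathbb P(\jmath\le t-\kappa)-o(1)\le V(t)/v\le\mathbb P(\jmath\le t+\kappa)+o(1).$$

## 5 Appendix

### 5.1 Proofs of the preliminary results

**Proof of Proposition 3.1.** In covariance estimation, restrict the actions to the positive semidefinite cone. For Stein's loss, take $A=\widehat\Sigma^{1/2}$ as the action, so that the loss is $\operatorname{tr}(A\Omega A)-2\log\det A$ plus a constant. In every case the loss is now convex and lower semicontinuous in the action, and grows at least quadratically.

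Let $B(\theta)$ be the required bound, and discard the parameters where it is infinite. For a finitely supported prior, choose $b(\theta)$ nearly attaining the infimum that defines $B(\theta)$. The rule $\widehat\theta_b$ is available once $b$ is revealed. Hence the Bayes risk without the label is at most $\mathbb ER(\widehat\theta_b,\theta)+\mathcal G$, and therefore at most $\mathbb EB(\theta)$.

Fix $\theta_0$, a finite set $F\ni\theta_0$, and $\eta>0$. The vectors of $\mathbb R^F$ that dominate the risk vector of some estimator form a convex, upward closed set. If $B+\eta$ were outside this set, a separating hyperplane would give a prior on $F$ with Bayes risk at least $\mathbb EB+\eta$. So the set $\mathcal K_{F,\eta}$ of estimators with risk at most $B+\eta$ on $F$ is nonempty.

This set is convex and bounded in $L^2(\mathbb P_{\theta_0})$. It is closed by Fatou's lemma, because the laws $\mathbb P_\theta$ are mutually absolutely continuous. The sets $\mathcal K_{F,\eta}$ are thus weakly compact and have the finite intersection property. Any common element is the required estimator. $\square$

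**Proof of Lemma 3.2.** Put $Q_u=Q_2+u(Q_1-Q_2)$ for $0<u<1$. Taylor's formula gives

$$\ell_S(Q_1,Q_2)=\int_0^1(1-u)\,\big\|Q_u^{-1/2}(Q_1-Q_2)Q_u^{-1/2}\big\|^2du.$$

This lies between $\|Q_1-Q_2\|^2/(2\lambda_+^2)$ and $\|Q_1-Q_2\|^2/(2\lambda_-^2)$ when both spectra are in $[\lambda_-,\lambda_+]$.

Let $\lambda_\pm^0=(1\pm\sqrt{n/k}\pm k^{-1/4})^2$. The matrix function $(\lambda_{\max}-\lambda_+^0)_++(\lambda_-^0-\lambda_{\min})_+$ is convex. By (2.1), its expectation at $\Gamma_k$ is at most $Ce^{-\sqrt k/4}$. By the inequalities of Jensen and Markov, both spectra are therefore in $[\lambda_-,\lambda_+]$ outside an event of probability at most $Ck^{1/4}e^{-\sqrt k/4}$.

On that event we use

$$\ell_S(Q_1,Q_2)\le\ell_S(Q_1,Q_2)+\ell_S(Q_2,Q_1)\le n\rho(Q_1)\rho(Q_2^{-1})+n\rho(Q_2)\rho(Q_1^{-1}).$$

By (2.1) and Jensen's inequality, this bound and $\|Q_1-Q_2\|^2$ both have $L^2$ norm at most $Cn$. The Cauchy–Schwarz inequality completes the proof. $\square$

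**The tail of $\Lambda$.** For $u\ge0$,

$$\mathbb P(\Lambda>L_b+u\mid\text{data})=\sum_mq_m\mathbf 1\{q_m<e^{-L_m-u}\}\le e^{-u}.$$

Setting $\Lambda_0=(\Lambda-L_b)_+$, we obtain

$$0\le\Lambda\le L_b+\Lambda_0,\qquad\mathbb E[\Lambda_0^2\mid\text{data}]\le2. \tag{5.1}$$

**Integration by parts.** Let $W$ be Wishart with $k>n+3$ degrees of freedom and scale $\Sigma$. Its density is proportional to $(\det W)^{(k-n-1)/2}e^{-\langle\Omega,W\rangle/2}$. Extended by zero, this is a $C^1$ function on the space of symmetric matrices.

Let $H(W)$ be a polynomial field of symmetric matrices. Let $F$ be locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. Integration by parts gives the Stein–Haff identity

$$2\,\mathbb E\langle H,\nabla F\rangle=\mathbb E\Big[F\big\{\langle H,\Omega-(k-n-1)W^{-1}\rangle-2\operatorname{div}H\big\}\Big]. \tag{5.2}$$

Under a labelled prior and for a fixed label, $\Lambda$ is a smooth Lipschitz function of $W=NS$. Indeed, it is a difference of logarithms of finite positive combinations of the functions $e^{-\langle\Omega,W\rangle/2}$. Differentiating them gives

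$$2\nabla\Lambda=\delta(\Omega). \tag{5.3}$$

**Lemma 5.1.** *Let $k,N\ge\max(2n,N_0)$.*

*(i) In covariance estimation, $\mathbb E\|Z\|^2=d$ and $\operatorname{Var}\|Z\|^2+\mathbb E\Xi^2\le Cd$. If $n\to\infty$ and $n=o(N)$, then $\Xi/\sqrt{2d}$ converges in law to $\mathcal N(0,1)$.*

*(ii) Put $U_k=(\Gamma_k-I)^2-\frac{n+1}k\Gamma_k$. In any fixed orthonormal basis, the entries of $U_k$ have $L^4$ norm at most $C\sqrt n/k$, and those of $\Gamma_k-I$ have $L^4$ norm at most $C/\sqrt k$.*

*Proof.* (i) With $z_i=\Omega^{1/2}\mathbf x_i$,

$$2N\Xi=\sum_{i\ne j}\langle z_iz_i^T-I,z_jz_j^T-I\rangle+\sum_i\big(\|z_i\|^4-(n+3)\|z_i\|^2+n\big).$$

Both sums are centred. The second has variance at most $CNn^3$. The first has variance $4N(N-1)n(n+1)$, and after standardization it is asymptotically normal as $n,N\to\infty$ [10]. The claims follow, since $\operatorname{tr}P$ has mean $n$ and variance $2n/N$.

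(ii) Write $\Gamma=\Gamma_k$ and $U=U_k$. Conditioning on the first column of $G$ gives

$$U_{11}=(\Gamma_{11}-1)^2+\Gamma_{11}\frac{\chi^2_{n-1}-n-1}k,$$

where $\chi^2_{n-1}$ is independent of $\Gamma_{11}\sim\chi_k^2/k$. This bounds the diagonal entries. By orthogonal invariance, $U_{12}$ has the law of $(U_{11}-U_{22})/2$, and the same holds for $\Gamma-I$. $\square$

### 5.2 Proofs of the main results

**Proof of Theorem 3.3.** By (3.1) and Lemma 3.2 applied to $P$, the gain under Stein's loss satisfies

$$\mathcal G\le\frac{\mathcal J}{N\lambda_-^2}+\frac C{N^2}. \tag{5.4}$$

Proposition 4.2(i) and Lemma 5.1 give $\mathcal J\le Cn\,\mathbb E(1+L_b)$. Part (ii) follows from Proposition 3.1.

For the other parts we may assume $N\ge2\max(2n,N_0)$. Otherwise $S$ itself satisfies (i), because $R_F(S,\Sigma)\le2(\operatorname{tr}\Sigma)^2/N$.

Put $k=\lfloor N/2\rfloor$ and $k'=N-k$. Write the sample covariances of the first $k$ and the last $k'$ observations as $S_1=\Sigma^{1/2}\Gamma\Sigma^{1/2}$ and $S_2=\Sigma^{1/2}\Gamma'\Sigma^{1/2}$. Let $H$ be a symmetric matrix that depends only on $\Sigma$ and the first $k$ observations, and let $\widetilde H=\Omega^{1/2}H\Omega^{1/2}$. Condition on these variables, apply (5.2) to $k'S_2$, and use (5.3). This gives

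$$\mathbb E\langle H,\delta(\Omega)\rangle=\mathbb E[\Xi_H\Lambda],\qquad\Xi_H=\Big\langle\widetilde H,\ I-\frac{k'-n-1}{k'}\Gamma'^{-1}\Big\rangle. \tag{5.5}$$

Taking $F=1$ in (5.2) shows that $\Xi_H$ is conditionally centred. As a function of the Gaussian matrix defining $\Gamma'$, its squared gradient is at most $4\rho(\Gamma'^{-1})^3\|\widetilde H\|^2/k'$. The Gaussian Poincaré inequality and (2.1) yield

$$\mathbb E[\Xi_H^2\mid\Sigma,\mathbf x_1,\dots,\mathbf x_k]\le C\|\widetilde H\|^2/N. \tag{5.6}$$

*Part (iii).* We may discard the parameters with $r_0=\infty$. Take $H=S_1(\Omega-\widehat\Omega_0)S_1$. Since $\delta(\Omega)$ is orthogonal to all functions of the data, the left side of (5.5) equals $\mathbb E\|S_1^{1/2}\delta(\Omega)S_1^{1/2}\|^2$. Also

$$\widetilde H=\Gamma\big(I-\Sigma^{1/2}\widehat\Omega_0\Sigma^{1/2}\big)\Gamma,$$

so that $\mathbb E\Xi_H^2\le C\,\mathbb Er_0(\Sigma)/N$. Lemma 3.2, applied to $S_1^{1/2}\Omega S_1^{1/2}$, and (5.1) now give

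$$\mathcal G\le C\Big(\frac{\mathbb Er_0(\Sigma)\;\mathbb E(1+L_b)^2}N\Big)^{1/2}+\frac C{N^2}\le\epsilon\,\mathbb Er_0(\Sigma)+\frac{C\,\mathbb E(1+L_b)^2}{\epsilon N}.$$

We conclude by Proposition 3.1.

*Part (i).* Let $\alpha=1+(n+1)/k$, and let $U$ be the matrix of Lemma 5.1(ii) built from $\Gamma$. Then

$$\Sigma+S_1\Omega S_1-(1+\alpha)S_1=\Sigma^{1/2}U\Sigma^{1/2}.$$

The map $\delta$ is a contraction of $L^2$ and annihilates $S_1$. We apply it to this identity and bound the right side entrywise in an eigenbasis of $\Sigma$. The result is

$$\mathcal G^{1/2}\le\big(\mathbb E\|S_1\delta(\Omega)S_1\|^2\big)^{1/2}+\frac{C\sqrt n}N\big(\mathbb E(\operatorname{tr}\Sigma)^2\big)^{1/2}. \tag{5.7}$$

Take $H=S_1(S_1\Omega S_1-\alpha S_1)S_1$. The left side of (5.5) is then $\mathbb E\|S_1\delta(\Omega)S_1\|^2$, and

$$\widetilde H=\Gamma\,\Sigma(U+\Gamma-I)\Sigma\,\Gamma.$$

Fix $\Sigma$. By Lemma 5.1(ii) and Minkowski's inequality, the variable $\|\Sigma(U+\Gamma-I)\Sigma\|^2$ has $L^2$ norm at most $C\|\Sigma\|^4/N$. Hence (5.6), (2.1) and Hölder's inequality give

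$$\mathbb E\big[\Xi_H^2\,(1+\rho(\Gamma^{-1})^2)\mid\Sigma\big]\le C\|\Sigma\|^4/N^2.$$

The statistic $s=\|S_1\|^2/N$ lies between $\rho(\Gamma^{-1})^{-2}\|\Sigma\|^2/N$ and $\rho(\Gamma)^2\|\Sigma\|^2/N$. By (5.1),

$$\mathbb E[\Xi_H\Lambda]\le\mathbb E\big[L_b|\Xi_H|+s\Lambda_0^2+\Xi_H^2/s\big]\le\frac CN\,\mathbb E\big[(1+L_b)\|\Sigma\|^2\big].$$

Insert this in (5.7) and apply Proposition 3.1. $\square$

**Proof of Theorem 3.4: upper bounds.** We always have $\mathcal J\le\mathbb E\|Z\|^2=d$. The upper bounds in (i) and (ii) therefore follow from (5.4) and Propositions 4.2 and 3.1. For (ii) we also use $\lambda_-\to1$ and $\sqrt{2d}\sim n$.

For (iii), note that (5.7) also holds with $S$ in place of $S_1$. When $\rho(\Sigma)\le1$, we have $\rho(S)\le\lambda_+$ outside an event of probability $2e^{-\sqrt N/2}$. Since $S\delta(\Omega)S=S^{1/2}\delta(P)S^{1/2}$,

$$\mathcal G^{1/2}\le\Big(\frac{2\lambda_+^2\mathcal J}N+\frac C{N^2}\Big)^{1/2}+\frac{Cn^{3/2}}N.$$

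The assumptions give $n^3/N^2=o\big(N^{-1}n^2\,\Psi(\log M/n)\big)$. Propositions 4.2(ii) and 3.1 finish the argument.

**Proof of Theorem 3.4: lower bounds.**

*Step 1: construction of the candidates.* In the setting of Proposition 4.3, with $\mu$ of infinite mass, colour the points of $\mathcal Z_{t+\log M}$ independently and uniformly with $M$ colours. Call the coloured set $\mathcal Z$, and let $b$ be the colour of $\theta$.

The colours alone give no information. Once $b$ is known, the points of the other colours are irrelevant, and the remaining decoys have intensity $e^t\mu$. Revealing $b$ thus reduces the mean square error of $h$ by

$$V(t+\log M)-V(t).$$

Given $\mathcal Z$, the parameter has a countably supported prior and $b$ is a function of $\theta$. Let $\mathcal G(\mathcal Z)$ be the gain of this prior, and take as $m$th candidate its Bayes rule given $b=m$. For any estimator, the excess of its risk over that of the best candidate has prior mean at least $\mathcal G(\mathcal Z)$. Choosing a suitable realization of $\mathcal Z$ shows that the price, over the unrestricted parameter set, is at least $\mathbb E\mathcal G(\mathcal Z)$.

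*Step 2: the largest increment of $V$.* Suppose that Proposition 4.3 applies and that $(\jmath-\mathbb E\jmath)/\sigma$ converges in law to $\mathcal N(0,1)$, where $\sigma=\sqrt{d/2}\to\infty$. Taking $\kappa=\sqrt\sigma$ gives $V(\mathbb E\jmath+u\sigma)/v\to\mathbb P(\zeta\le u)$, uniformly in $u$. With $a=\log M/\sqrt{2d}$, we claim that

$$\sup_t\{V(t+\log M)-V(t)\}\ge(1-o(1))\,v\,\Psi(a). \tag{5.8}$$

It suffices to argue along subsequences. If $a$ is bounded away from zero, take $t=\mathbb E\jmath-a\sigma$ and use $\log M=2a\sigma$.

If $a\to0$, fix $u>0$ and cover $[\mathbb E\jmath,\mathbb E\jmath+u\sigma]$ by $\lceil u/(2a)\rceil$ consecutive intervals of length $\log M$. On one of them, $V$ increases by at least

$$(1-o(1))\,v\,\frac{2a}u\,\mathbb P(0\le\zeta\le u).$$

Now let $u\to0$ and use $\Psi(a)\sim2a\phi(0)$. This proves (5.8).

*Step 3: the prior.* Let $\nu=\lceil\sqrt{nN}\rceil$, let $\Omega$ have the law of $\Gamma_\nu$, and take $\mu(d\Omega)=(\det\Omega)^{-(n+1)/2}d\Omega$. Put

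$$k=N+\nu,\qquad T=\frac{\nu I+NS}k,\qquad\Gamma=T^{1/2}\Omega T^{1/2}.$$

By conjugacy, $\Gamma$ is independent of the data and has the law of $\Gamma_k$. Moreover,

$$\jmath=\frac k2(\log\det\Gamma-\operatorname{tr}\Gamma)+\text{constant}.$$

By Bartlett's decomposition, $\jmath$ is distributed, up to a constant, as

$$-\frac12\chi^2_{n(n-1)/2}+\frac12\sum_{j=1}^n(k\log c_j-c_j),$$

where $c_j\sim\chi^2_{k-j+1}$ and all the variables are independent. The Poincaré inequality gives

$$\operatorname{Var}(k\log c_j-c_j)\le4\,\mathbb E\frac{(k-c_j)^2}{c_j}\le C\Big(1+\frac{n^2}k\Big).$$

Hence $\operatorname{Var}\jmath\le Cn^2$. If $n\to\infty$ and $n=o(N)$, the sum over $j$ has variance $o(n^2)$, so the normal limit required in Step 2 holds.

*Step 4: Stein's loss.* Take $h=\Gamma-I$ and $v=2d/k$. Lemma 5.1(i) gives $\operatorname{Var}(\|h\|^2/v)\le C/d$, and a direct computation gives $\mathbb E\langle h,h'\rangle^2=v^2/d$. So Proposition 4.3 applies whenever $n\to\infty$ with $n\le N/2$. By (3.1) and Lemma 3.2,

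$$\mathbb E\mathcal G(\mathcal Z)\ge\frac{V(t+\log M)-V(t)}{2\lambda_+^2}-\frac C{N^2}.$$

If $n=o(N)$, then $k\sim N$ and $\lambda_+\to1$, and (5.8) proves (ii).

For (i), Chebyshev's inequality and Proposition 4.3 show that, for $n\ge n_0$, the function $V$ increases by at least $v/2$ on $[\mathbb E\jmath-Cn,\mathbb E\jmath+Cn]$. Covering this interval as in Step 2 gives an increment of at least $c\,v\min(1,\log M/n)$. This proves (i).

*Step 5: Frobenius loss.* Here $n=o(N)$. Take

$$h=\Sigma-T=-T^{1/2}\Gamma^{-1}(\Gamma-I)T^{1/2}.$$

Since $n/\nu\to0$, (2.1) shows that $\rho(T-I)$ and $\rho(\Gamma^{-1}-I)$ tend to zero in $L^8$. Hence $\mathbb E\|h+(\Gamma-I)\|^2=o(v)$, and (5.8) holds with the same $v\sim n^2/N$.

It remains to impose the restriction on $\rho(\Sigma)$. By (2.1), there is a sequence $\beta\to1$ with $\mathbb P(\rho(\Sigma)>\beta)\le2e^{-\sqrt\nu/2}$. On the class $\{0\preceq\Sigma\preceq\beta I\}$ it suffices to consider estimators with values in that class, since projection reduces the loss. For such an estimator, the parameters outside the class contribute at most

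$$\mathbb E\big[4n\rho(\Sigma)^2\,\mathbf 1\{\rho(\Sigma)>\beta\}\mid\mathcal Z\big]$$

to the prior mean in Step 1. This quantity has expectation $o(N^{-2})$. Subtract it from $\mathcal G(\mathcal Z)$ before choosing $\mathcal Z$, and rescale by $\beta$. This proves (iii). $\square$

**Proof of Proposition 4.1.** Here $\mathcal G=\mathcal J$ and $\mathbb E\Xi^2=2\|\Phi\|^2$. Since $\Xi$ is centred, $\mathbb E\Xi_+\le\|\Phi\|$. Part (i) and the upper bound in (iii) follow from Propositions 4.2 and 3.1.

For the lower bound, take $\mathbf f\sim\mathcal N(0,dI_d)$, let $\mu$ be Lebesgue measure, and put $h=\mathbf f-\mathbb E[\mathbf f\mid\mathbf y]$ and $v=d$. Then $h\sim\mathcal N(0,\frac d{d+1}I_d)$, and $\jmath$ is a constant minus $\frac12\chi_d^2$. Steps 1 and 2 above apply.

For (ii), let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $\mathbf y_\pm=\mathbf y\pm\varepsilon'$. Given $\mathbf f$, these two vectors are independent with covariance $2\Phi$. We have $\delta(\mathbf f)=-\Phi\nabla\Lambda$, and this vector is orthogonal to all functions of $(\mathbf y,\varepsilon')$. Gaussian integration by parts in $\mathbf y_-$ gives

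$$\mathcal G=\mathbb E\big\langle\widehat{\mathbf f}_0(\mathbf y_+)-\mathbf f,\ \Phi\nabla\Lambda\big\rangle=\mathbb E\big[\Lambda\,\langle\widehat{\mathbf f}_0(\mathbf y_+)-\mathbf f,\ \mathbf y_--\mathbf f\rangle\big].$$

By (5.1), this is at most

$$\big\{(2\,\mathbb EL_b^2+4)\cdot2\rho(\Phi)\,\mathbb Er_0(\mathbf f)\big\}^{1/2}\le\frac{\rho(\Phi)}\epsilon(\mathbb EL_b^2+2)+\epsilon\,\mathbb Er_0(\mathbf f).$$

Apply Proposition 3.1. $\square$

**Proof of Theorem 3.6.** Let $\pi$ be a least favourable prior on $\mathcal C$. Choose a map $Q$ with finite range in $\mathbb R^n\setminus\{0\}$, odd almost everywhere, such that $\mathbb E\|Q(\mathbf x^0)-\mathbf x^0\|^p$ is small for every $\Sigma\in\mathcal C$. Let $u$ be independent and uniform on $\{1,\dots,K\}$, with $K$ large. The *type* $\tau=(\{\pm Q(\mathbf x^0)\},u)$ has a finite support, which is the same for all $\Sigma$.

We construct a law at random. Draw $\Sigma$ from $\pi$ and, independently, $b$ uniformly from $\{1,2\}$. For each set $\mathcal T$ of $N$ distinct types, independently, proceed as follows.

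- Draw $\Sigma_{\mathcal T}$ from the posterior of $\pi$ given a sample with these types.
- Form the ordered pair with $\Sigma$ in position $b$ and $\Sigma_{\mathcal T}$ in the other position.
- Identify $\mathcal C^2$ with a cyclic group. Give each type in $\mathcal T$ one share, the shares being uniform subject to summing to this pair.

The *tag* of a type is the list of all its shares. With these draws fixed, one observation is

$$\mathbf x=\big(1+\eta\,g(u,\operatorname{tag}(\tau))\big)\,Q(\mathbf x^0),$$

where $g$ is a fixed injection into $[0,1]$. For small $\eta>0$, the vector $\mathbf x$ determines its type and its tag. The construction gives finitely many symmetric laws. They satisfy property 1, and their covariances are as close to $\Sigma$ as we wish.

The $N$ observed types are distinct with probability at least $1-N^2/K$. In that case they form a set $\mathcal T$, and estimator $j$ adds the shares of $\mathcal T$ and returns entry $j$ of the pair. Otherwise it returns zero. On the event of distinct types, estimator $b$ returns $\Sigma$. This proves property 2.

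For any set other than $\mathcal T$, at least one share is unobserved, so its observed shares are uniform and uninformative. The shares of $\mathcal T$ reveal only their sum, and the signs of the observations reveal nothing. Given $\mathcal T$, the matrices $\Sigma$ and $\Sigma_{\mathcal T}$ are independent and identically distributed. Given all the data, $\Sigma$ is therefore equally likely to be either entry of the pair.

The Bayes risk for estimating $\Sigma$ is thus at least

$$\tfrac14\,\mathbb E\big[\|\Sigma-\Sigma_{\mathcal T}\|^2;\ \text{distinct types}\big]\ge\tfrac12\,\mathbb E\big\|\Sigma-\mathbb E[\Sigma\mid\tau_1,\dots,\tau_N]\big\|^2-\frac{N^2\operatorname{diam}(\mathcal C)^2}K.$$

The types can be simulated from a Gaussian sample, so the last expectation is at least $r$. Property 3 follows when $Q$ is fine enough, $K$ is large enough and $\eta$ is small enough. $\square$

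### 5.3 Proofs of the bounds on the value of a label

**Proof of Proposition 4.2.** Let $Y$ denote the data. Define $\mathsf DF=\Phi\nabla F$ in regression. In covariance estimation, with $W=NS$, define

$$\mathsf DF=\sqrt{2/N}\,W^{1/2}(\nabla F)W^{1/2}.$$

In both cases, for fixed $\theta$,

$$\mathbb E\langle Z,\mathsf DF\rangle=\mathbb E[\Xi F]. \tag{5.9}$$

In regression this is Gaussian integration by parts. In covariance estimation it is (5.2) with $H=W\Omega W-NW$, for which $\operatorname{div}H=(n+1)\operatorname{tr}(\Omega W)-Nd$. The function $F$ may depend on $\theta$.

Put $\bar Z=\mathbb E[Z\mid Y]$ and $\bar Z_b=\mathbb E[Z\mid Y,b]$. The posterior probability $p_\theta$ of $\theta$ satisfies $\mathsf D\log p_\theta=\bar Z-Z$. Hence $\mathsf D\Lambda=\bar Z_b-\bar Z$, and

$$\mathcal J=\mathbb E\langle Z,\mathsf D\Lambda\rangle=\mathbb E[\Xi\Lambda].$$

Together with (5.1), this proves (i).

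For (ii), put $\xi=\Xi/\sqrt{2d}$ and $a=\log M/\sqrt{2d}$. We use three facts, which hold uniformly in $\theta$.

- The variable $\xi$ is bounded in $L^2$ and converges in law to $\mathcal N(0,1)$.
- $\|Z\|^2/d\to1$ in $L^2$.
- $\|\mathsf D\Xi-2Z\|/\sqrt d\to0$ in $L^4$.

They are immediate in regression, where $\mathsf D\Xi=2Z$. In covariance estimation the first two are Lemma 5.1(i). For the third, differentiation gives

$$\mathsf D\Xi-2Z=\sqrt{2N}\,(P-I)^2-\frac{n+1}{\sqrt{2N}}\,P.$$

By (2.1), the $L^4$ norm of this matrix is at most $Cn\sqrt{n/N}$.

We argue along subsequences. If $a\to\infty$, use $\mathcal J\le d$. If $a\to0$, part (i) and $M\to\infty$ give $\mathcal J\le(1+o(1))\,2d\,a\phi(0)$, which is the claim. Suppose then that $a$ has a limit in $(0,\infty)$. Put

$$\omega(x)=\min\big(1,e^{(x^2-a^2)/2}\big),\qquad\chi=1-\omega(\xi).$$

The function $\omega$ is Lipschitz, and $x\omega(x)-\omega'(x)=x\mathbf 1\{|x|>a\}$ almost everywhere. We split

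$$\mathcal J=\mathbb E\big[\omega(\xi)\langle Z,\mathsf D\Lambda\rangle\big]+\mathbb E\big[\chi\langle Z,\bar Z_b\rangle\big]-\mathbb E\big[\chi\langle Z,\bar Z\rangle\big].$$

*First term.* Apply (5.9) to $F=\omega(\xi)\Lambda$. The facts above give $\langle Z,\mathsf D\Xi\rangle/(2d)\to1$ in $L^2$, and (5.1) gives $\mathbb E\Lambda^2=O(d)$. Therefore

$$\mathbb E\big[\omega(\xi)\langle Z,\mathsf D\Lambda\rangle\big]=\sqrt{2d}\;\mathbb E\big[\Lambda\,\xi\,\mathbf 1\{|\xi|>a\}\big]+o(d).$$

By (5.1) again, this is at most

$$\sqrt{2d}\,\log M\;\mathbb E\big[\xi\,\mathbf 1\{\xi>a\}\big]+o(d)=2d\,a\phi(a)+o(d).$$

*Second term.* We have $\langle Z,\bar Z_b\rangle\le\frac12\big(\|Z\|^2+\mathbb E[\|Z\|^2\mid Y,b]\big)$ and $0\le\chi\le1$. Also $\omega\phi=\phi(a)$ on $[-a,a]$. Hence

$$\mathbb E\big[\chi\langle Z,\bar Z_b\rangle\big]\le d\,\mathbb E\chi+o(d)=d\,\big(\Psi(a)-2a\phi(a)\big)+o(d).$$

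*Third term.* Put $\bar\chi=\mathbb E[\chi\mid Y]$ and $\gamma=\mathbb E[(\chi-\bar\chi)Z\mid Y]$. Differentiating the posterior gives $\mathsf D\bar\chi=\mathbb E[\mathsf D\chi\mid Y]-\gamma$, that is,

$$\gamma=\mathsf D(\chi-\bar\chi)+\mathbb E[\mathsf D\chi\mid Y]-\mathsf D\chi.$$

The vector $\mathsf D\chi$ is bounded in $L^2$. Applying (5.9) to $F=\frac12(\chi-\bar\chi)^2$, we get

$$\mathbb E\|\gamma\|^2=\mathbb E\big[(\chi-\bar\chi)\langle Z,\gamma\rangle\big]=\tfrac12\,\mathbb E\big[\Xi(\chi-\bar\chi)^2\big]+O(\sqrt d)=O(\sqrt d).$$

It follows that

$$\mathbb E\big[\chi\langle Z,\bar Z\rangle\big]=\mathbb E\big[\bar\chi\|\bar Z\|^2\big]+\mathbb E\langle\gamma,\bar Z\rangle\ge-O(d^{3/4}).$$

The three bounds together give $\mathcal J\le d\,\Psi(a)+o(d)$. $\square$

**Proof of Proposition 4.3.** Put $K=e^t$ and $A=\sum_{\vartheta\in\mathcal Z_t}w(\vartheta)$, and fix $\eta\in(0,1)$. Let $\Pi$ be a Poisson process of intensity $K\mu$, independent of $Y$. Mecke's formula [19, Theorem 4.1] gives, for $F\ge0$,

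$$\mathbb E[F(\theta,\mathcal Z_t)\mid Y]=\frac1K\,\mathbb E\Big[\sum_{\vartheta\in\Pi}w(\vartheta)F(\vartheta,\Pi)\ \Big|\ Y\Big].$$

So the posterior given $(Y,\mathcal Z_t)$ puts mass $w(\vartheta)/A$ on each point $\vartheta$. The same formula shows that $\mathbb P(A\le\eta K)\le\eta$.

*Lower bound.* Let $\theta''$ be a further draw from this posterior, so that $V(t)=\frac12\mathbb E\|h-h(\theta'',Y)\|^2$. Call $\vartheta$ *close* if $\frac12\|h-h(\vartheta,Y)\|^2<(1-\eta)v$. By the assumptions, the total weight $w$ of the close decoys has expectation

$$K\,\mathbb P(\theta'\text{ is close})=o(K).$$

On the event $\{A>\eta K,\ w(\theta)\le\eta^2K\}$, the point $\theta$ itself has posterior mass at most $\eta$. Therefore

$$\mathbb P(\theta''\text{ is close})\le\mathbb P(\jmath>t+2\log\eta)+2\eta+o(1)/\eta.$$

Now $V(t)\ge(1-\eta)\,v\,\mathbb P(\theta''\text{ is not close})$, and $\kappa\ge-2\log\eta$ eventually. Letting $\eta\to0$ gives the lower bound.

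*Upper bound.* Call $\vartheta$ *heavy* if $w(\vartheta)>K/\eta$. Estimate $h$ by $h(\vartheta,Y)$ if $\vartheta$ is the only heavy point of $\mathcal Z_t$, and by zero otherwise.

Since $K\mathbf 1\{w>K/\eta\}\le\eta w$, the expected number of heavy decoys is at most $\eta$. For the same reason, the sum of $\|h(\vartheta,Y)\|^2$ over the heavy decoys has expectation at most $\eta\,\mathbb E\|h\|^2$.

Let $E$ be the event that $\theta$ is not the unique heavy point. Then $\mathbb P(E)\le\mathbb P(\jmath\le t-\log\eta)+\eta$, and

$$V(t)^{1/2}\le\big(\mathbb E[\|h\|^2\mathbf 1_E]\big)^{1/2}+\big(\eta\,\mathbb E\|h\|^2\big)^{1/2}.$$

The $L^1$ assumption gives $\mathbb E[\|h\|^2\mathbf 1_E]\le v\,(\mathbb P(E)+o(1))$. Letting $\eta\to0$ completes the proof. $\square$
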